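# Optimal, Curvature-Free Convergence of Lie Group Momentum Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Left-trivialization gives momentum optimizers on a compact Lie group that cost one gradient and one exponential per step. Kong and Tao introduced such an optimizer, Lie NAG-SC, and asked whether the curvature term in their rate for it is caused by the space or by the proof. We show that curvature costs nothing in the rate. Suppose the potential is $L$-smooth and $\mu$-strongly convex on the component of a sub-level set containing the initial point, and let $\kappa=L/\mu$. Then Lie NAG-SC stays in that component and has rate $1-1/(6\sqrt\kappa)$, with no condition on curvature or radius. Continuing with a new scheme of the same cost, Lie Triple Momentum, reduces the initial error by the factor $C(1-1/\sqrt\kappa)^{2k}$ in $k$ steps, where $\kappa\ge4$ and $C$ is an absolute constant. On any compact Lie group of large enough dimension, no deterministic first-order method improves on this except in the value of $C$.

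## 1 Introduction

For smooth, strongly convex functions on a high-dimensional Euclidean space, the best rate of a first-order method is known. Here rate $c$ means that the error in function value after $k$ steps is $O(c^k)$. The classical bound for Nesterov's method is $1-1/\sqrt\kappa$ [14]. The triple momentum method achieves $(1-1/\sqrt\kappa)^2$ [17], and this is optimal [7].

On curved spaces, accelerated guarantees usually pay for the geometry. The rate contains a curvature constant, the domain must be small compared with the curvature, and the iteration uses logarithms or parallel transport. On compact Lie groups such as $\mathsf{SO}(n)$, Kong and Tao [10] avoided the third cost by keeping the momentum in the Lie algebra. This article removes the other two and reaches the optimal rate. Its contributions are the following.

- We show that a convex potential well limits the curvature effects inside it (Thm. 4), so no geometric hypothesis is needed.
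- We give Lie NAG-SC a monotone modified energy in the well at an accelerated step size, and a curvature-free rate (Thms. 7 and 8).
- We construct an optimizer with rate $(1-1/\sqrt\kappa)^2$ and an absolute prefactor (Thms. 1 and 11), and prove a matching lower bound (Thm. 12).

### 1.1 Related work

The closest work is [10], which discretizes the dynamics of Tao and Ohsawa [15]. Its main theorem gives Lie NAG-SC the rate

$$\Big(1+\tfrac{\sqrt\mu}{30}\min\Big\{\tfrac1{\sqrt{2L}},\tfrac1{2p(a)}\Big\}\Big)^{-1},\qquad p(z)=\frac z{1-e^{-z}}.$$

It assumes that the convex region lies within distance $a/A$ of the minimizer, where $a<2\pi$ and $A=\max_{\|X\|=1}\|\mathrm{ad}_X\|$. It also assumes a separation condition on sub-level sets. The proof uses a co-coercivity inequality that can fail on non-commutative groups (Rmk. 9), so we do not rely on it.

On general manifolds, Zhang and Sra [18] proved acceleration in a ball that shrinks with $\kappa$, and Ahn and Sra [1] proved eventual acceleration. Martínez-Rubio [11] treated constant curvature, and Martínez-Rubio and Pokutta [12] treated a class of Hadamard manifolds.

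Kim and Yang [9] obtained full acceleration on domains of diameter below $\pi/\sqrt{K_{\max}}$, where $K_{\max}$ bounds the sectional curvature from above, assuming that the iterates stay in the domain. Zhou and Sugiyama [20] extended this analysis to other discretizations. Zhou [19] recently removed the assumption on the iterates, for functions convex on the ball around the minimizer through the initial point, provided its radius is below $\pi/\sqrt{K_{\max}}$. The rates in [9, 19] depend on curvature and are never better than $1-1/\sqrt\kappa$.

We borrow several ideas. The modified energy is related to the Hamiltonian of Jin, Netrapalli and Jordan [8]. The Euclidean parts of our Lyapunov functions are the known ones for Nesterov's method and for triple momentum [5, 6, 16]. Slowing triple momentum down to make it tolerate errors is the idea of Cyrus et al. [5]. That convex functions restrict the geometry of their domains is a classical theme [2], and the description of conjugate points in compact groups is standard [13].

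### 1.2 Main results

We minimize $U:\mathsf G\to\mathbb R$ on a compact Lie group, using its left-trivialized gradient $F$. The initial point lies in a $(\mu,L)$-*well*: a component $S$ of a sub-level set, on which $U$ is geodesically $L$-smooth and $\mu$-strongly convex (Def. 2). Write $U_*=\min_SU$.

> **Algorithm 1.** Input: $g_0,\mu,L$.
>
> 1. Run $k_0=\lceil450\sqrt\kappa\rceil$ steps of Lie NAG-SC, Eq. (5).
> 2. From the resulting point, run Lie Triple Momentum, Eq. (6).

**Theorem 1 (Optimal convergence).** *Let $\kappa\ge4$ and let $g_0$ lie in a $(\mu,L)$-well $S$. The iterates of Algorithm 1 stay in $S$, and for all $k\ge0$,*

$$U(g_k)-U_*\le\Big(1-\frac1{\sqrt\kappa}\Big)^{2(k-k_0)}\big(U(g_0)-U_*\big).$$

Since $(1-1/\sqrt\kappa)^{\sqrt\kappa}\ge1/4$, the lag $k_0$ costs only an absolute factor. Relative accuracy $\varepsilon$ takes $\frac12\sqrt\kappa\ln(1/\varepsilon)+O(\sqrt\kappa)$ steps. By Thm. 12, in high dimension Algorithm 1 is within an additive $O(\sqrt\kappa)$ steps of the best deterministic method. If $\kappa<4$, one may increase $L$.

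| Method | Rate | Restriction on radius or diameter | Geometric operations per step |
|---|---|---|---|
| Lie NAG-SC [10] | at best $\big(1+\frac1{30\sqrt{2\kappa}}\big)^{-1}$ | yes | one exponential |
| Kim and Yang [9] | $1-\frac1{3C\sqrt\kappa}$ | yes | two exponentials, two transports |
| Zhou [19] | $\big(1+\frac1{C\sqrt\kappa}\big)^{-1}$ | yes | two exponentials, two transports |
| Lie NAG-SC, Thm. 8 | $1-\frac1{6\sqrt\kappa}$ | no | one exponential |
| Algorithm 1 | $\big(1-\frac1{\sqrt\kappa}\big)^2$ | no | one exponential |

*Table 1: Guarantees on a non-commutative compact group. Each $C\ge1$ depends on the curvature and the size of the domain.*

The constant 450 comes from crude estimates. With this value the second phase settles the complexity question but is not a practical tuning. Thm. 8 is the useful bound at moderate accuracy.

## 2 Preliminaries and setup

### 2.1 Lie group and Lie algebra

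As in [10], the Lie algebra $\mathfrak g$ carries an inner product for which every $\mathrm{ad}_X$ is skew-adjoint, and $\mathsf G$ carries the induced left-invariant metric. The geodesics are then the curves $t\mapsto ge^{tX}$. For $U\in C^1(\mathsf G)$, define $F(g)\in\mathfrak g$ by

$$\langle F(g),X\rangle=\tfrac d{dt}\big|_{t=0}U(ge^{tX}).$$

The left-trivialized differential of $\exp$ at $Y$ is $(1-e^{-\mathrm{ad}_Y})/\mathrm{ad}_Y$. Its norm is at most 1, so $\exp$ is 1-Lipschitz. It is invertible when $\theta(Y):=\|\mathrm{ad}_Y\|/(2\pi)<1$. In that case put

$$\chi(Y):=\frac{\theta(Y)}{1-\theta(Y)},\qquad J_Y:=p(\mathrm{ad}_Y)-\mathrm{Id}.$$

A smooth curve with $\theta(Y(t))<1$ and $e^{Y(t)}=e^{Y(0)}e^{tb}$ therefore satisfies

$$\dot Y=b+J_Yb.\tag{1}$$

On a commutative group, $J_Y=0$.

### 2.2 Assumption on the potential

**Definition 2 (Well).** Let $U\in C^1(\mathsf G)$ and $0<\mu\le L$. A $(\mu,L)$-well is a connected component $S$ of a set $\{U<\bar U\}$ such that

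$$\frac\mu2\|X\|^2\le U(ge^X)-U(g)-\langle F(g),X\rangle\le\frac L2\|X\|^2\tag{2}$$

for all $g\in S$ and all $X\in\Omega_g:=\{X:\ ge^{tX}\in S\text{ for }0\le t\le1\}$.

The set $S$ is open and $U=\bar U$ on its boundary. Hence $U_*$ is attained at some $g_*\in S$, with $F(g_*)=0$. Define the *height* of a point and the height of the rim by

$$H(g):=\sqrt{2(U(g)-U_*)/L},\qquad R:=\sqrt{2(\bar U-U_*)/L}.$$

**Remark 3 (Comparison of hypotheses).** Condition (2) is local along geodesics, and it follows from the smoothness and strong convexity assumed in [10]. The initial point in [10] thus lies in the closure of a well. Our error bounds extend to $g_0\in\bar S$ by continuity. The algorithms do not need to know $\bar U$ or $R$.

## 3 Geometry of a potential well

**Theorem 4 (A well bounds its own distortion).** *Let $S$ be a $(\mu,L)$-well and $g\in S$. Then $\theta<1$ on $\Omega_g$, and $Y\mapsto ge^Y$ is a diffeomorphism from $\Omega_g$ onto $S$. Moreover,*

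$$\theta(Y)\le\frac{\|Y\|}{2R}\quad(Y\in\mathfrak g),\qquad\chi(Y)\le\frac{\|Y\|}R\quad(Y\in\Omega_{g_*}).\tag{3}$$

Denote the inverse map by $\log_g$, and put $X(g):=\log_{g_*}g$. Logarithms appear only in the analysis. By (2) and (3),

$$\|X(g)\|\le\sqrt\kappa\,H(g),\qquad\chi(X(g))\le\sqrt\kappa\,\frac{H(g)}R<\sqrt\kappa.\tag{4}$$

**Remark 5 (Wells can be large).** Regard $\mathsf{SU}(2)$ as the unit quaternions. On $\mathsf{SU}(2)^N$ let

$$U(g)=\sum_{i=1}^N\phi\big(d(1,g^{(i)})\big),\qquad\phi(r)=\tfrac12r^2+\tfrac N2\big(r-\tfrac12\big)_+^2\quad(r\le1),$$

with $\phi$ extended to be $C^1$, nondecreasing, and constant near $\pi$. The Hessian eigenvalues are $\phi''(r)$ and $\phi'(r)\cot r$, so $\{U<\phi(1)\}$ is a $(\cot1,N+1)$-well. It contains points at distance $\sqrt N/2$ from $g_*$. The restrictions in [9, 10, 19] require distance below $\pi$, and so exclude these points once $N\ge40$.

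**Lemma 6 (Distortion of the logarithm).** *If $\theta(Y)<1$, then for all $b,f\in\mathfrak g$:*

1. *$\langle Y,J_Yb\rangle=0$ and $\langle b,J_Yb\rangle\le0$;*
2. *$\|J_Y\|\le\pi\chi(Y)$;*
3. *$\langle b+f,J_Yb\rangle\le\frac14\big(3+\frac53\chi(Y)\big)\|f\|^2$.*

Part 3 is the key estimate. We apply it with $b$ the step and $f$ the gradient, and its right side does not depend on the step. By (4) its coefficient is $O(\sqrt\kappa)$, while it enters the Lyapunov functions with weight $O(1/\sqrt\kappa)$.

## 4 Convergence of Lie NAG-SC

Lie NAG-SC [10] starts from $\xi_0=0$ and $g_{-1}=g_0$, and iterates

$$\begin{aligned}\xi_{k+1}&=(1-\gamma h)\xi_k-(1-\gamma h)h\big(F(g_k)-F(g_{k-1})\big)-hF(g_k),\\ g_{k+1}&=g_k\exp(h\xi_{k+1}).\end{aligned}\tag{5}$$

We keep the scheme and choose the parameters

$$h=\frac1{6\sqrt L},\qquad\gamma=\frac{2\sqrt\mu}{1+h\sqrt\mu}.$$

Put $\tau=h\sqrt\mu$ and

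$$W_k=h^2(U(g_k)-U_*),\quad f_k=h^2F(g_k),\quad u_k=h\xi_{k+1},\quad m_k=u_k+f_k.$$

The modified energy is

$$E_k:=W_k-\tfrac{31}{48}\|f_k\|^2+\tfrac12\|m_k\|^2.$$

**Theorem 7 (Monotone modified energy).** *Let $g_0$ lie in a $(\mu,L)$-well $S$. For all $k\ge0$ we have $g_k\in S$, $u_k\in\Omega_{g_k}$, $U(g_k)\le U(g_0)$, and*

$$E_{k+1}\le E_k-\tfrac7{36}\|f_k\|^2.$$

In particular $X_k:=X(g_k)$ is defined, and so is the Lyapunov function

$$\mathcal L^{\rm NAG}_k:=W_k-\tfrac{31}{48}\|f_k\|^2+\tfrac12\|\tau(X_k+u_k)+m_k\|^2.$$

**Theorem 8 (Curvature-free rate of Lie NAG-SC).** *Under the same hypothesis, $\mathcal L^{\rm NAG}_{k+1}\le(1-\tau)\mathcal L^{\rm NAG}_k$, and*

$$U(g_k)-U_*\le3\Big(1-\frac1{6\sqrt\kappa}\Big)^k\big(U(g_0)-U_*\big).$$

**Remark 9 (Why co-coercivity is avoided).** The analysis in [10] uses

$$U(\hat g)\ge U(g)+\langle F(g),\log g^{-1}\hat g\rangle+\tfrac1{2L}\|F(g)-F(\hat g)\|^2.$$

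On the unit quaternions take $U(g)=-\mathrm{Re}\,g$. Then $F(g)=\mathrm{Im}\,g$ is 1-Lipschitz, and $U$ is strongly convex on each cap $\mathrm{Re}\,g\ge a>0$. Let $g=a+\sqrt{1-a^2}\,\mathbf i$ and $\hat g=a+\sqrt{1-a^2}\,\mathbf j$. As $a\downarrow0$ we have $\log g^{-1}\hat g\to-\frac\pi2\mathbf k$, and the inequality tends to $0\ge1$.

**Remark 10 (The energy cannot be global).** On the circle take $U(x)=-\cos x$. If $h\ge2\pi\gamma$, choose $x$ with $\sin x=2\pi\gamma/h$ and let $\xi=-2\pi/h$. This state is a fixed point of (5) with nonzero gradient. So for large $\kappa$, no energy can decrease as in Thm. 7 on the whole phase space.

## 5 Convergence of Lie Triple Momentum

The Euclidean proof for triple momentum has no slack with which to absorb curvature errors. We create slack by slowing the method down by a fraction $\delta_j$ at step $j$. This fraction decays slowly enough to dominate the errors, and fast enough that the total loss is an absolute factor.

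Assume $\kappa\ge4$. Put $q=1/\kappa$, $\omega=\sqrt q$, $\rho=1-\omega$, $\ell=1-q$, and

$$\delta_j=\tfrac1{10}\rho^{j/2},\qquad\tau_j=(1-\delta_j)\omega,\qquad\lambda_j=2\tau_j(1-\tau_j)/\ell.$$

Lie Triple Momentum starts from a point $g_0$ with $w_0=0\in\mathfrak g$, and iterates

$$\begin{aligned}v_j&=(1-\tau_j)w_j-\tau_jF(g_j)/\mu,&u_j&=\lambda_{j+1}v_j-(1-\lambda_{j+1})F(g_j)/L,\\ g_{j+1}&=g_j\exp(u_j),&w_{j+1}&=v_j-u_j.\end{aligned}\tag{6}$$

In this section and Appendix C we scale by $1/L$ instead of $h^2$. On $S$ define $W=(U-U_*)/L$, $f=F/L$, $n=f-qX$, and

$$\Psi:=W-\frac q2\|X\|^2-\frac{\|n\|^2}{2\ell}=W-\frac12\|f\|^2-\frac q{2\ell}\|X-f\|^2.\tag{7}$$

A subscript $j$ on these functions means evaluation at $g_j$. The Lyapunov function is

$$\mathcal L^{\rm TM}_j:=\Psi_j+\frac q\ell\|X_j+v_j\|^2+\frac{\delta_j}2\|n_j\|^2.$$

**Theorem 11 (Rate of Lie Triple Momentum).** *Let $g_0$ lie in a $(\mu,L)$-well $S$, with $U(g_0)-U_*\le10^{-32}(\bar U-U_*)$. Then the iterates of (6) stay in $S$, and*

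$$U(g_j)-U_*\le3600\,\rho^{2j}\big(U(g_0)-U_*\big).$$

The threshold is an absolute fraction of the depth of the well. It does not shrink with $\kappa$, the curvature or the dimension, which is why $O(\sqrt\kappa)$ preliminary steps suffice.

*Proof of Thm. 1.* For $k\le k_0$ the claim follows from Thm. 7. By Thm. 8, the first phase multiplies the error by at most $3e^{-75}<10^{-32}$. Thm. 11 therefore applies to $g_{k_0}$, and $3600\cdot10^{-32}<1$. ∎

## 6 Optimality of the rate

**Theorem 12 (Lower bound).** *Let $\kappa>1$, $k_1=\lceil2\sqrt\kappa\rceil$, and $\dim\mathsf G\ge2(k+k_1)+1$. Suppose a deterministic method makes at most $k$ queries of $(U,F)$ and returns $\hat g$ with*

$$U(\hat g)-U_*\le c\,\big(U(1)-U_*\big)$$

*whenever the identity $1$ lies in a $(\mu,L)$-well of $U$. Then $c\ge(1-1/\sqrt\kappa)^{2(k+k_1)}$.*

The method may use logarithms, parallel transport, or any other geometric operation. The proof transfers the Euclidean bound of Drori and Taylor [7] to the group.

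## A Properties of wells and of the logarithm

**Lemma 13.** *Let $g\in S$.*

*(a) If $U(g)+\langle F(g),Y\rangle+\frac L2\|Y\|^2<\bar U$, then $Y\in\Omega_g$.*

*(b) $\|F(g)\|\le LH(g)$. If $H(g)+\|Y\|<R$, then $Y\in\Omega_g$ and $H(ge^Y)\le H(g)+\|Y\|$.*

*(c) $\Omega_g$ is open, bounded and star-shaped. If $Y\in\overline{\Omega_g}$ and $ge^Y\in S$, then $Y\in\Omega_g$. Hence a continuous path $Y(t)$ that starts in $\Omega_g$ and satisfies $ge^{Y(t)}\in S$ stays in $\Omega_g$.*

*Proof.* (a) Up to the first exit from $S$, (2) bounds $U(ge^{tY})$ by a convex quadratic in $t$. This quadratic is below $\bar U$ at $t=0$ and $t=1$. Since $U=\bar U$ on $\partial S$, there is no exit in $[0,1]$.

(b) Taking $Y=-F(g)/L$ in (a) and (2) gives $U_*\le U(g)-\|F(g)\|^2/(2L)$, which is the first claim. The expression in (a) is therefore at most $U_*+\frac L2(H(g)+\|Y\|)^2$, which gives the second.

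(c) Openness and star-shapedness are immediate, and the lower bound in (2) gives boundedness. Let $Y\in\overline{\Omega_g}$ and $ge^Y\in S$. By convexity and continuity, for $t\in[0,1]$ we have $ge^{tY}\in\bar S$ and

$$U(ge^{tY})\le\max\{U(g),U(ge^Y)\}<\bar U.$$

So $Y\in\Omega_g$. For a path as stated, the set $\{t:Y(t)\in\Omega_g\}$ is thus open and closed. ∎

*Proof of Thm. 4.* Suppose some $Y\in\Omega_g$ has $\theta(Y)\ge1$. After scaling, $\theta(Y)=1$. By skew-adjointness there is $V\ne0$ with $\mathrm{ad}_Y^2V=-4\pi^2V$. Then $\mathrm{Ad}_{e^{Y/2}}V=-V$ and $\mathrm{Ad}_{e^Y}V=V$.

Let $Y_s=\mathrm{Ad}_{e^{sV}}Y$. Since $e^{Y_s}=e^{sV}e^Ye^{-sV}=e^Y$, Lemma 13(c) gives $Y_s\in\Omega_g$ for all real $s$. Hence $S$ contains all the midpoints

$$ge^{Y_s/2}=ge^{sV}e^{Y/2}e^{-sV}=ge^{Y/2}e^{-2sV}.$$

This contradicts the boundedness of $\Omega_{ge^{Y/2}}$. So $\theta<1$ on $\Omega_g$.

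The map $\Omega_g\to S$ is therefore a local diffeomorphism. It is proper by Lemma 13(c), and hence a covering map [4]. For $g=g_*$, the fibre over $g_*$ is $\{0\}$ by (2), so this covering is a diffeomorphism. Thus $S$ is simply connected, and the covering is a diffeomorphism for every $g$.

If $\|Y\|<2R$, then $\pm Y/2\in\Omega_{g_*}$ by Lemma 13(b). So $Y\in\Omega_{g_*e^{-Y/2}}$ and $\theta(Y)<1$. Homogeneity gives the first bound in (3).

Finally let $0\ne Y\in\Omega_{g_*}$ and $0<r<R$. By Lemma 13(b), the geodesic $g_*e^{tY}$ lies in $S$ for $-r/\|Y\|\le t\le1$. Hence $(1+r/\|Y\|)\theta(Y)<1$. Letting $r\uparrow R$ gives the second bound. ∎

*Proof of Lemma 6.* The range of $J_Y$ lies in the range of $\mathrm{ad}_Y$, which is orthogonal to $Y$. For the other claims, diagonalize $\mathrm{ad}_Y$ in an orthonormal basis of the complexification of $\mathfrak g$. An eigenvalue $\pm2\pi ix$, with $0\le x\le\theta(Y)$, gives the eigenvalue $-\nu\pm i\pi x$ of $J_Y$, where

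$$\nu=1-\pi x\cot\pi x=\sum_{j\ge1}\frac{2x^2}{j^2-x^2}.$$

The series shows that

$$\frac{\pi^2x^2}3\le\nu\le\frac{\pi^2x^2}{3(1-x^2)}\le\frac53\,\frac x{1-x}.$$

In particular $\nu\ge0$, which completes part 1. For part 2,

$$\nu^2+\pi^2x^2\le\frac{\pi^2x^2}{(1-x)^2}\Big[\frac{\pi^2x^2}{9(1+x)^2}+(1-x)^2\Big],$$

and the bracket is at most $x+(1-x)=1$.

For part 3, an eigenline with $x=0$ contributes nothing. One with $x>0$, on which $b$ and $f$ have coordinates $b'$ and $f'$, contributes at most

$$-\nu|b'|^2+\sqrt{\nu^2+\pi^2x^2}\,|b'||f'|\le\frac{\nu^2+\pi^2x^2}{4\nu}|f'|^2\le\frac{\nu+3}4|f'|^2.$$

Summing over eigenlines proves the claim. ∎

**Lemma 14 (The logarithm along a geodesic).** *Let $a,g\in S$ and $b\in\Omega_g$. Put $Y_t=\log_a(ge^{tb})$ for $0\le t\le1$, and $M=\max_t\|J_{Y_t}\|$. Then*

$$\|Y_t\|\le\|Y_0+tb\|,\qquad\|Y_1\|^2\ge\|Y_0+b\|^2-M\|b\|^2,\qquad\|Y_1-Y_0-b\|\le M\|b\|.\tag{8}$$

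*Moreover, for every $w\in\mathfrak g$,*

$$\tfrac12\|Y_1+w-b\|^2-\tfrac12\|Y_0+w\|^2=\int_0^1\langle w-tb,J_{Y_t}b\rangle\,dt.\tag{9}$$

*Proof.* By (1) and Lemma 6(1), the derivative of $\frac12\|Y_t\|^2$ is $\langle Y_t,b\rangle$. Its second derivative is $\|b\|^2+\langle b,J_{Y_t}b\rangle$, which lies between $(1-M)\|b\|^2$ and $\|b\|^2$. This gives the first two bounds, and integrating (1) gives the third. For (9), differentiate $\frac12\|Y_t+w-tb\|^2$ and use $\langle Y_t,J_{Y_t}b\rangle=0$. ∎

## B More details about Lie NAG-SC

Let $\beta=1-\gamma h=(1-\tau)/(1+\tau)$. In the variables of Sec. 4, scheme (5) reads

$$m_0=0,\qquad m_{k+1}=\beta(m_k-f_{k+1}),\qquad u_k=m_k-f_k,\qquad g_{k+1}=g_ke^{u_k}.$$

The function $h^2U$ satisfies (2) with constants $\tau^2$ and $1/36$. We have $W_0<R^2/72$. If $g_k\in S$, Lemma 13(b) gives $\|f_k\|^2\le W_k/18$.

*Proof of Thm. 7.* We show by induction that $g_k\in S$, $u_k\in\Omega_{g_k}$, $E_k\le W_0$ and $W_{k+1}\le W_0$. For $k=0$ this follows from $u_0=-f_0$, Lemma 13(a) and (2). Assume it for $k$. Then $g_{k+1}\in S$.

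*The step is short.* We have $E_k\ge17\|f_k\|^2+\frac12\|m_k\|^2$. By Cauchy–Schwarz,

$$(\|m_k\|+\|f_k\|)^2\le\tfrac{35}{17}E_k\le\tfrac{35}{17\cdot72}R^2<(0.1692R)^2.$$

By Lemma 13(a), $-f_k\in\Omega_{g_k}$. Apply Lemma 14 with $a=g_{k+1}$, $g=g_k$ and $b=-f_k$, so that $Y_0=-u_k$. Then

$$\|Y_t\|\le\|m_k-(1-t)f_k\|\le0.1692R.$$

By (3), $\theta(Y_t)\le0.0846$, and Lemma 6(2) gives $M\le7/24$. Write $Y_1=-(m_k+\eta_k)$. The third and first bounds in (8) give, respectively,

$$\|\eta_k\|\le\tfrac7{24}\|f_k\|,\qquad\langle m_k,\eta_k\rangle\le0.\tag{10}$$

*The energy decreases.* Use (2) to bound $U(g_ke^{-f_k})$ from above at $g_k$ and from below at $g_{k+1}$. This gives

$$W_{k+1}\le W_k-\tfrac{71}{72}\|f_k\|^2+\langle f_{k+1},m_k\rangle+\langle f_{k+1},\eta_k\rangle.\tag{11}$$

Adding $\frac12\|m_{k+1}\|^2\le\frac12\|m_k-f_{k+1}\|^2$, we obtain

$$W_{k+1}-\tfrac12\|f_{k+1}\|^2+\tfrac12\|m_{k+1}\|^2\le E_k-\tfrac{49}{144}\|f_k\|^2+\langle f_{k+1},\eta_k\rangle.\tag{12}$$

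By (10),

$$\langle f_{k+1},\eta_k\rangle\le\tfrac7{48}\big(\|f_k\|^2+\|f_{k+1}\|^2\big).\tag{13}$$

Together, (12) and (13) give $E_{k+1}\le E_k-\frac7{36}\|f_k\|^2$.

*The next step stays in the well.* Since $(1+\beta)f_{k+1}=\beta m_k-u_{k+1}$, the two parts of (10) also give

$$\langle f_{k+1},\eta_k\rangle\le\|u_{k+1}\|\|\eta_k\|\le\tfrac7{48}\big(\|f_k\|^2+\|u_{k+1}\|^2\big).$$

The left side of (12) equals $W_{k+1}+\langle f_{k+1},u_{k+1}\rangle+\frac12\|u_{k+1}\|^2$. Hence

$$W_{k+1}+\langle f_{k+1},u_{k+1}\rangle+\tfrac1{72}\|u_{k+1}\|^2\le E_k\le W_0.$$

Lemma 13(a) and (2) now give $u_{k+1}\in\Omega_{g_{k+1}}$ and $W_{k+2}\le W_0$. ∎

*Proof of Thm. 8.* Put $Z_k=\tau(X_k+u_k)+m_k$ and $\hat Z=\tau X_{k+1}+m_k$. Apply (9) with $a=g_*$, $g=g_k$, $b=u_k$ and $w=u_k+m_k/\tau$. By parts 1 and 3 of Lemma 6, and by (4),

$$\tfrac12\|\hat Z\|^2-\tfrac12\|Z_k\|^2\le\tau\int_0^1\langle u_k+f_k,J_{Y_t}u_k\rangle\,dt\le\tfrac\tau4\big(3+\tfrac53\sqrt\kappa\big)\|f_k\|^2\le\tfrac7{36}\|f_k\|^2.\tag{14}$$

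The recursion gives $Z_{k+1}=\tau X_{k+1}+(1-\tau)m_k-f_{k+1}$. The first two terms form the convex combination $(1-\tau)\hat Z+\tau(\tau X_{k+1})$, so

$$\tfrac12\|Z_{k+1}\|^2\le\tfrac{1-\tau}2\|\hat Z\|^2+\tfrac{\tau^3}2\|X_{k+1}\|^2-\langle f_{k+1},\tau X_{k+1}+(1-\tau)m_k\rangle+\tfrac12\|f_{k+1}\|^2.$$

Add $(1-\tau)$ times (11), and $\tau$ times the strong convexity inequality

$$W_{k+1}\le\langle f_{k+1},X_{k+1}\rangle-\tfrac{\tau^2}2\|X_{k+1}\|^2.$$

Using (13) and (14), we get

$$W_{k+1}+\tfrac12\|Z_{k+1}\|^2\le(1-\tau)\Big[W_k-\big(\tfrac{71}{72}-\tfrac7{48}-\tfrac7{36}\big)\|f_k\|^2+\tfrac12\|Z_k\|^2\Big]+\tfrac{31}{48}\|f_{k+1}\|^2.$$

Since $\frac{71}{72}-\frac7{48}-\frac7{36}=\frac{31}{48}$, this is the claimed contraction.

Finally, $Z_0=\tau(X_0-f_0)$ and $\langle f_0,X_0\rangle\ge0$. So $\mathcal L_0^{\rm NAG}\le W_0+\frac{\tau^2}2\|X_0\|^2\le2W_0$. Also $\mathcal L_k^{\rm NAG}\ge\frac23W_k$, because $\|f_k\|^2\le W_k/18$. ∎

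## C More details about Lie Triple Momentum

We use the notation of Sec. 5. The function $W=H^2/2$ satisfies (2) with constants $q$ and $1$. The parameters satisfy

$$\omega\le\tfrac12,\qquad\ell\ge\tfrac34,\qquad\tfrac65\omega\le\lambda_j\le\frac{2\omega}{1+\omega}<1.$$

On $S$ we have $\|f\|\le H$, $\omega\|X\|\le H$, and $\langle f,X\rangle\ge W+\frac q2\|X\|^2$. These imply

$$\|X-f\|\le\|X\|,\qquad\|n\|\le\|f\|\le\|n\|+\omega H.\tag{15}$$

The next two lemmas replace the Euclidean interpolation inequalities.

**Lemma 15 (Comparison with the minimizer).** *Let $g\in S$ satisfy $H(g)\le B=\epsilon R$, with $\epsilon\le1/10$. Then, at $g$,*

$$-7\omega\epsilon B^2\le\Psi\le\langle n,X\rangle-\|n\|^2/\ell.$$

*Proof.* Put $b=n/\ell$, so that $\|b\|\le\frac43B<R$.

Since $\exp$ is 1-Lipschitz, $ge^{tb-X}$ is within distance $t\|b\|$ of $ge^{-X}=g_*$. By Lemma 13(b), for $t\in[0,1]$ this point lies in $S$ and has height at most $t\|b\|$. Lemma 13(c) then gives $b-X\in\Omega_g$. Therefore

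$$\tfrac12\|b\|^2\ge W(ge^{b-X})\ge W+\langle f,b-X\rangle+\tfrac q2\|b-X\|^2.$$

The right side equals $W-\frac q2\|X\|^2+\langle n,b-X\rangle+\frac q2\|b\|^2$. Substituting $b=n/\ell$ gives the upper bound.

Along $ge^{-tb}$ the height is at most $\frac73B<R$. So Lemma 14 applies with $a=g_*$, and $M\le7\pi\epsilon/(3\omega)$ by (4) and Lemma 6(2). Hence

$$W-\langle f,b\rangle+\tfrac12\|b\|^2\ge W(ge^{-b})\ge\tfrac q2\|X(ge^{-b})\|^2\ge\tfrac q2\big(\|X-b\|^2-M\|b\|^2\big).$$

This rearranges to $\Psi\ge-\frac q2M\|b\|^2\ge-7\omega\epsilon B^2$. ∎

**Lemma 16 (Comparison of consecutive points).** *Let $g\in S$ and $H(g)+\|u\|\le B=\epsilon R$, with $\epsilon\le1/10$. Mark values at $g_+=ge^u$ by a subscript $+$, and put $Q=\|n\|^2+\|n_+\|^2+\omega B^2$. Then*

$$\Psi_+\le\Psi+\tfrac1\ell\langle n_+,u+f-qX_+\rangle-\tfrac1\ell\|n_+\|^2+167\epsilon Q.$$

*Proof.* By Lemma 13(b), the segment $ge^{tu}$ lies in $S$ and has height at most $B$. Put

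$$b=(f_+-f-qu)/\ell,\qquad T=\|f\|+\|f_+\|+q\|u\|.$$

Then $T\le2B$ and $\|b\|\le\frac43T$, so $b\in\Omega_g$. By (15), $T\le\|n\|+\|n_+\|+3\omega B$, and hence $T^2\le11Q$.

Apply Lemma 14 with $a=g_+$. Here $\|Y_t\|\le\|u\|+\|b\|\le4B$. So $\theta(Y_t)\le2\epsilon$ by (3), and $M\le8\epsilon$. Thus $Y_1=b-u+\eta$ with $\|\eta\|\le8\epsilon\|b\|$, and

$$|\langle f_++q(b-u),\eta\rangle|\le\tfrac43T\cdot8\epsilon\cdot\tfrac43T\le165\epsilon Q.$$

Bounding $W(ge^b)$ from above at $g$ and from below at $g_+$ gives

$$W+\langle f,b\rangle+\tfrac12\|b\|^2\ge W_++\langle f_+,b-u\rangle+\tfrac q2\|b-u\|^2-165\epsilon Q.$$

Let $X'=X_+-u$ and $n'=f-qX'$, so that $b=(n_+-n')/\ell$. Let $\Psi'$ be (7) with $(X,n)$ replaced by $(X',n')$. Subtracting $\frac q2\|X'+b\|^2$ from both sides and rearranging gives

$$\Psi'+\frac{\|n'\|^2-\|n_+-n'\|^2}{2\ell}\ge\Psi_++\frac{\|n_+\|^2}{2\ell}-\langle n_+,u\rangle-165\epsilon Q.$$

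Since $\ell u+n'=u+f-qX_+$, this is the claim with $\Psi'$ in place of $\Psi$ and 165 in place of 167.

To finish, use the second form of (7), and (9) along the segment $ge^{tu}$ with $a=g_*$ and $w=-f$. By Lemma 6, (4) and $\|f\|\|u\|\le B^2/4$,

$$\Psi'-\Psi=\frac q\ell\int_0^1\langle f+tu,J_{X(ge^{tu})}u\rangle\,dt\le\frac q\ell\cdot\frac{\pi\epsilon}\omega\|f\|\|u\|\le2\omega\epsilon B^2\le2\epsilon Q.\qquad∎$$

Now put $Z_j=X_j+v_j$, $\hat Z_j=X_j+w_j$ and $V_j=\Psi_j+\frac q\ell\|Z_j\|^2$. Scheme (6) gives

$$Z_j=(1-\tau_j)\hat Z_j-\tau_jn_j/q,\qquad\lambda_{j+1}w_{j+1}=(1-\lambda_{j+1})(u_j+f_j).\tag{16}$$

**Lemma 17 (One step).** *Let $g_j\in S$ and $H(g_j)+\|u_j\|\le B=\epsilon R$, with $\epsilon\le10^{-6}$. Put $Q=\|n_j\|^2+\|n_{j+1}\|^2+\omega B^2$. Then*

$$\tfrac q\ell\big(\|\hat Z_{j+1}\|^2-\|Z_j\|^2\big)\le3\min\{(\omega+\epsilon)\|f_j\|^2,\ \epsilon B^2\}\le12\sqrt\epsilon\,Q,\tag{17}$$

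$$V_{j+1}\le(1-\tau_{j+1})^2V_j-\delta_{j+1}\|n_{j+1}\|^2+13\sqrt\epsilon\,Q.\tag{18}$$

*Proof.* Write $\lambda,\tau,\delta$ for the parameters with index $j+1$, and let $Y_t=X(g_je^{tu_j})$. By (16),

$$v_j-tu_j=(1-t)u_j+\tfrac{1-\lambda}\lambda(u_j+f_j).$$

So by (9) and Lemma 6(1), the left side of (17) is at most

$$\frac{2q(1-\lambda)}{\ell\lambda}\int_0^1\langle u_j+f_j,J_{Y_t}u_j\rangle\,dt.$$

The prefactor is at most $3\omega$, and $\chi(Y_t)\le\epsilon/\omega$ by (4). By Lemma 6(3), the integrand is at most $(1+\epsilon/\omega)\|f_j\|^2$. By parts 1 and 2, it is also at most $(\pi\epsilon/\omega)\|f_j\|\|u_j\|\le\epsilon B^2/\omega$. This proves the first inequality in (17).

For the second inequality, if $\omega\le\sqrt\epsilon$, use the first entry of the minimum and $\|f_j\|^2\le2Q$. Otherwise use $\epsilon B^2\le\sqrt\epsilon\,\omega B^2$.

Next let $r=\ell(1-\lambda)=(1-\tau)^2+\tau^2-q$, so that $0\le r\le(1-\tau)^2$. Add $r$ times Lemma 16 to $(1-r)$ times the upper bound of Lemma 15 at $g_{j+1}$. By (16), the vector paired with $n_{j+1}$ is

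$$(1-\lambda)(u_j+f_j-qX_{j+1})+(1-r)X_{j+1}=\lambda\hat Z_{j+1}.$$

The lower bound of Lemma 15 gives $r\Psi_j\le(1-\tau)^2\Psi_j+7\epsilon Q$. Therefore

$$\Psi_{j+1}\le(1-\tau)^2\Psi_j+\lambda\langle n_{j+1},\hat Z_{j+1}\rangle-\tfrac1\ell\|n_{j+1}\|^2+174\epsilon Q.$$

Again by (16),

$$\tfrac q\ell\|Z_{j+1}\|^2=(1-\tau)^2\tfrac q\ell\|\hat Z_{j+1}\|^2-\lambda\langle n_{j+1},\hat Z_{j+1}\rangle+\tfrac{(1-\delta)^2}\ell\|n_{j+1}\|^2.$$

Add the last two displays. Then (18) follows from (17), $1-(1-\delta)^2\ge\delta$ and $174\epsilon\le\sqrt\epsilon$. ∎

*Proof of Thm. 11.* We may assume $W_0>0$. Put

$$D_j=\sqrt{28W_0}\,\rho^j,\qquad B_j=60D_j,\qquad\epsilon_j=B_j/R.$$

The hypothesis says $W_0\le10^{-32}R^2/2$. Hence $\sqrt{\epsilon_0}\le2\cdot10^{-7}$, and

$$13\cdot3600\sqrt{\epsilon_j}\le\delta_j/8.\tag{19}$$

We prove by induction that $g_j\in S$ and

$$\mathcal L_j^{\rm TM}\le D_j^2,\qquad\omega\|Z_j\|\le2D_j,\qquad\omega\|\hat Z_j\|\le6D_j,\qquad\omega\|X_j\|\le12D_j.\tag{20}$$

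*Initial step.* We have $\hat Z_0=X_0$ and $q\|X_0\|^2\le2W_0$. Since $\langle f_0,X_0\rangle\ge0$, also $q\|Z_0\|^2\le q\|X_0\|^2+\|f_0\|^2\le4W_0$. Moreover $\Psi_0+\frac{\delta_0}2\|n_0\|^2\le W_0$. So $\mathcal L_0^{\rm TM}\le7W_0=D_0^2/4$, and (20) holds for $j=0$.

*Size of a step.* Assume the claim up to index $j$. By (16) and $\tau_j\ge0.9\omega$, we have $\|n_j\|\le9D_j$. Since $\Psi_j\le\mathcal L_j^{\rm TM}$, (7) gives

$$W_j\le(1+72+54)D_j^2=127D_j^2.\tag{21}$$

Thus $H(g_j)\le16D_j$, and

$$\|u_j\|\le2\omega(\|Z_j\|+\|X_j\|)+\|f_j\|\le44D_j.$$

So $H(g_j)+\|u_j\|\le B_j$. It follows that $g_{j+1}\in S$, that $H(g_{j+1})\le B_j$, and that Lemma 17 applies.

*The Lyapunov function.* By (19), the error term in (18) is at most

$$\tfrac{\delta_j}8\big(\|n_j\|^2+\|n_{j+1}\|^2+\omega D_j^2\big).$$

Since $(1-\tau_{j+1})^2\ge\frac14$ and $\delta_{j+1}\ge\delta_j/2$, we obtain

$$\mathcal L_{j+1}^{\rm TM}\le(1-\tau_{j+1})^2\mathcal L_j^{\rm TM}+\tfrac18\omega\delta_jD_j^2.$$

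The same holds at all earlier indices. Also $1-\tau_{i+1}\le\rho(1+2\omega\delta_i)$. So the numbers $a_i=\max\{\mathcal L_i^{\rm TM},0\}/D_i^2$ satisfy

$$a_{i+1}\le e^{4\omega\delta_i}a_i+\tfrac12\omega\delta_i\qquad(i\le j).$$

Because $\sum_{i\ge0}\omega\delta_i=(1+\sqrt\rho)/10\le1/5$, we get $a_{j+1}\le e^{4/5}(\frac14+\frac1{10})<1$.

*The remaining bounds.* By Lemma 15 and (17), respectively,

$$q\|Z_{j+1}\|^2\le D_{j+1}^2+7\epsilon_jB_j^2\le4D_{j+1}^2,$$

$$q\|\hat Z_{j+1}\|^2\le4D_j^2+3\epsilon_jB_j^2\le36D_{j+1}^2.$$

Finally, $X_j+u_j=(1-\lambda_{j+1})(X_j-f_j)+\lambda_{j+1}Z_j$. By (8), (15) and $\lambda_{j+1}\ge\frac65\omega$,

$$\omega\|X_{j+1}\|\le\omega\|X_j+u_j\|\le(12-10\lambda_{j+1})D_j\le12D_{j+1}.$$

This closes the induction. The theorem follows from (21), since $127\cdot28<3600$. ∎

## D More details about the lower bound

We use two Euclidean results. Consider $\mu'$-strongly convex functions $\phi$ on $\mathbb R^d$ with $L'$-Lipschitz gradient, where $0<\mu'<L'$, and an initial point within distance 1 of the minimizer $x_*$.

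- After $N\ge1$ gradient queries, Nesterov's method guarantees $\phi-\phi_*\le2L'/(N+1)^2$ [3, Thm. 4.4].
- If $d\ge2N+1$, no deterministic method using $N$ queries of $(\phi,\nabla\phi)$ guarantees an error bound below $\frac{\mu'}2(1-\sqrt{\mu'/L'})^{2N}$ [7, Cor. 3]. This is stated there for $d=2N+1$, and extends to larger $d$ by adding a quadratic in the extra variables.

*Proof of Thm. 12.* We may assume $c<1$. Fix $\mu<\mu'<L'<L$ and identify $\mathfrak g$ isometrically with $\mathbb R^d$. We turn the given method into a Euclidean one.

First run $k_1$ steps of Nesterov's method on $\phi$. This reaches a point with error at most $\mu'/2$. Translate that point to $0$ and normalize $\phi(0)=0$. Then $\|x_*\|\le1$, and on $\{\phi\le4\mu'\}$ we have $\|x\|\le4$ and $\|\nabla\phi\|\le3L'$.

Fix a smooth nondecreasing function $\zeta$ that equals $t$ for $t\le\mu'$ and is constant for $t\ge4\mu'$. For small $s>0$ define

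$$U(e^{sx})=s^2\zeta(\phi(x))\qquad(\|x\|\le5),$$

and extend $U$ by the constant $s^2\zeta(4\mu')$. Then $U\in C^1(\mathsf G)$. The set $S=\{U<s^2\mu'\}$ is the image of $\{\phi<\mu'\}$, so it is connected and contains the identity.

Write a unit-speed geodesic in $S$ as $e^{y(t)}$ with $\|y\|\le4s$. By (1), $\|\dot y\|=1+O(s)$ and $\|\ddot y\|=O(1)$. The derivative of $U$ along the geodesic is the Lipschitz function $\langle s\nabla\phi(y/s),\dot y\rangle$. The second derivative therefore lies almost everywhere in $[\mu'-O(s),L'+O(s)]$, with constants independent of $\phi$. So for a small $s$ that does not depend on $\phi$, the set $S$ is a $(\mu,L)$-well.

Now run the given method on $U$. Each of its queries costs at most one query of $\phi$. Since $c<1$, its output lies in $S$. It is thus a point $e^{s\hat x}$ with $\phi(\hat x)-\phi_*\le c\mu'/2$. The Euclidean lower bound with $N=k+k_1$ gives

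$$c\ge\big(1-\sqrt{\mu'/L'}\big)^{2(k+k_1)}.$$

Letting $\mu'\downarrow\mu$ and $L'\uparrow L$ completes the proof. ∎
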